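\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem{conjecture}{Conjecture}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\bP}{\overline\Phi}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[The symmetric Ehrhard problem]{The symmetric Ehrhard problem in high dimensions: the transition from balls to strips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Livshyts conjectured that the optimal Ehrhard-type inequality for symmetric convex sets in $\R^n$ is obtained by gluing together the radii of round cylinders. We prove an asymptotic form of this conjecture, for all values of the Gaussian measure at once. For every $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon)$, the inequality holds for the function glued from the half-width of the strip and the radius of the ball raised to the power $1-\varepsilon$. We also show that, as $n\to\infty$, strips become optimal at the measure
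$$1-\exp\left(-\big((3\log 2)^{2/3}+o(1)\big)n^{1/3}\right).$$
Above this threshold the conjecture holds with no loss, including its equality cases. The exact conjecture below the threshold is not proved here.
\end{abstract}
\maketitle

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. Let $\phi$ and $\Phi$ be the one-dimensional density and distribution function, and put $\bP=1-\Phi$. Ehrhard \cite{Ehr} proved that $F=\Phi^{-1}$ satisfies
\begin{equation}\label{main}
F\big(\gamma(\lambda K+(1-\lambda)L)\big)\ge\lambda F(\gamma(K))+(1-\lambda)F(\gamma(L))
\end{equation}
for convex sets and $\lambda\in[0,1]$, and Borell \cite{Bor} removed the convexity. Eskenazis and Moschidis \cite{EM} showed that $F(a)=a^{1/n}$ works for symmetric convex sets, and asked for the best $F$ in that class.

There are two obvious candidates: the half-width $R(a)$ of the symmetric strip of measure $a$, and the radius $\rho(a)$ of the centered ball of measure $a$. Both fail in general; see \cite{Liv} for the first, and Barthe's argument in \cite{GZ} for the second. Let $R_k(a)$ be the radius of the cylinder $rB_2^k\times\R^{n-k}$ of measure $a$, so that $R_1=R$ and $R_n=\rho$. Put $\varphi_k=R_k''/R_k'$. Testing on cylinders shows that a smooth increasing solution of (\ref{main}) has $F''/F'\le\min_k\varphi_k$.

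\begin{conjecture}[Livshyts \cite{Liv}]\label{conj}
The increasing function with $F''/F'=\min_{k\le n}\varphi_k$ satisfies (\ref{main}) for all symmetric convex sets in $\R^n$.
\end{conjecture}

Livshyts proved a lower bound for the concavity power of a set which is attained exactly on cylinders, and she obtained (\ref{main}) for a non-sharp $F$. In the companion isoperimetric problem, strips are optimal for large measure by Barchiesi and Julin \cite{BJ}, and the planar case was recently settled by Milman \cite{Mil}; see also Heilman \cite{Hei}.

Our first result confirms the conjecture asymptotically, and only $k=1$ and $k=n$ enter. Throughout, sets are closed, $0<\gamma(K),\gamma(L)<1$, and $F(1)=+\infty$.

\begin{thmx}\label{A}
Let $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon)$. The increasing function $F$ given by
$$\frac{F''}{F'}=\min\left\{\frac{R''}{R'},\ \frac{(\rho^{1-\varepsilon})''}{(\rho^{1-\varepsilon})'}\right\}$$
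satisfies (\ref{main}) for all symmetric convex sets $K,L\subset\R^n$.
\end{thmx}

The second result locates the point where the strip takes over.

\begin{thmx}\label{B}
Let $\varepsilon\in(0,1)$, $n\ge n_0(\varepsilon)$, and
$$a_n^\pm=1-\exp\left(-(1\pm\varepsilon)(3\log2)^{2/3}n^{1/3}\right).$$
\begin{enumerate}
\item The function $F=R$ satisfies (\ref{main}) for all symmetric convex sets in $\R^n$ of measure at least $a_n^+$. For $\lambda\in(0,1)$, equality holds if and only if $K=L$ or $K,L$ are parallel strips. In particular, Conjecture \ref{conj} holds on $[a_n^+,1)$.
\item The function $F=R$ violates (\ref{main}) for some pair of centered balls of measure larger than $a_n^-$.
\end{enumerate}
\end{thmx}

Theorem \ref{A} with $\varepsilon=0$ would give the full conjecture; we do not prove that case. For comparison, at the scale of the transition Ehrhard's inequality corresponds to $\varepsilon=\frac13+o(1)$.

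The proofs study a set at which the inequality is worst. Perturbing an extremal triple of sets by Gaussian noise, we find that a counterexample for $\rho^{1-\varepsilon}$ has noticeably smaller Gaussian perimeter than the ball. A stochastic argument shows that this forces a distinguished direction. A second perturbation shows that most of the complement then lies far out in that direction, on two opposite sides. Such a set is essentially as concave as a strip.

Several tools come from earlier work. The three-point maximum principle is in the spirit of Borell \cite{Bor}, and the use of a second variation to force one-dimensional structure is in the spirit of \cite{BJ}. The reduction to the plane is that of Lata\l a and Oleszkiewicz \cite{LO}. The stochastic argument draws on Eldan \cite{El}, Lehec \cite{Le}, van Handel \cite{vH} and Chen \cite{Ch}. The use of the Poincar\'e inequality for odd vector fields follows \cite{CFM,EM,AR}.

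Section 2 contains preliminaries, and Section 3 the second variation. In Section 4 we prove the planar estimates, and in Section 5 the perimeter bounds. The theorems are proved in Section 6.

\section{Preliminaries}

\subsection{Notation and standard facts}
The letters $c,C$ denote positive constants, absolute unless stated otherwise. For a set $A$ in any dimension, define $s=s(A)$ and $R=R(A)$ by
$$\gamma(A)=\Phi(s)=1-2\bP(R).$$
We use that $x\bP(x)\le\phi(x)\le(x+1/x)\bP(x)$ for $x>0$, and that $\bP/\phi$ decreases. If $A$ is convex and $R\ge2$, the distance $h$ from the origin to any supporting hyperplane satisfies $\bP(h)\le2\bP(R)$. Hence
\begin{equation}\label{inrad}
h^2\ge R^2-2,\qquad \phi(R)\le\phi(s)\le2\phi(R).
\end{equation}

Let $m$ be the density of the norm of a standard Gaussian vector in $\R^n$, so that $m(\rho)$ is the Gaussian perimeter of $\rho B_2^n$. For a convex set $K$ with outer normal $\nu$ and a matrix $\Sigma\ge0$, put
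$$P_\Sigma=\int_{\partial K}\langle\Sigma\nu,\nu\rangle^{1/2}d\gamma_{\partial K},\qquad \sigma_\Sigma=\int_K(\tr\Sigma-\langle\Sigma x,x\rangle)\,d\gamma.$$
We write $P=P_I$, and the index $e$ stands for $\Sigma=e\otimes e$. Note that $\sigma_I=\frac{d}{dt}\gamma(tK)|_{t=1}$. If $\Pi$ is an orthogonal projection of rank $k$, then
\begin{equation}\label{mom}
\sigma_I\le\rho\, m(\rho),\qquad \sigma_\Pi\le C\phi(s)(\sqrt k+|s|).
\end{equation}
The first bound holds because the ball minimizes the second moment. The second follows by integrating the usual chi-square tail bound over the smaller of $K$ and $K^c$.

Given a unit vector $e$, write $x_1=\langle x,e\rangle$ and $\nu=(\nu_1,\nu^\perp)$. Let $\Phi(\psi(x_1))$ be the $(n-1)$-dimensional Gaussian measure of the section of $K$ at height $x_1$. Gaussian isoperimetry in the sections gives, for every interval $J$,
\begin{equation}\label{sec}
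\int_J\phi(\psi(x))\phi(x)\,dx\le\int_{\partial K\cap\{x_1\in J\}}|\nu^\perp|\,d\gamma_{\partial K}.
\end{equation}
Two quantities will measure how much $K$ resembles a strip:
$$\theta=\min_{|e|=1}\frac1{2\phi(R)}\int_{\partial K}|\nu^\perp|\,d\gamma_{\partial K},\qquad w_\eta=\frac{\gamma(K^c\cap\{|x_1|\le\eta R\})}{\gamma(K^c)}.$$
For symmetric $K$, we have $\theta=0$ only if $K$ is a strip. The planar set $K^*=\{(x,z):z\le\psi(x)\}$ has measure $\gamma(K)$, and it is convex by Ehrhard's inequality. Applying (\ref{inrad}) to $K^*$ and using (\ref{sec}), we get for $\eta\le\frac12$ and $R\ge2$
\begin{equation}\label{slab}
\int_{\partial K\cap\{|x_1|\le\eta R\}}|\nu^\perp|\,d\gamma_{\partial K}\ge\sqrt{(1-\eta^2)R^2-2}\;w_\eta\,\gamma(K^c).
\end{equation}

\subsection{The concavity coefficient}
Let $\K$ be the class of closed symmetric convex sets with $0<\gamma<1$, with the metric $\gamma(K\triangle L)$. The sets whose measure lies in a compact subinterval of $(0,1)$ contain a fixed ball. Their gauges are equi-Lipschitz, so these sets form a compact family. In polar coordinates,
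$$P_\Sigma=\int_{\mathbb S^{n-1}}r\,m(r)\,\big|\Sigma^{1/2}\nabla\|\omega\|_K\big|\,d\omega,\qquad r=1/\|\omega\|_K,$$
so $P_\Sigma$ is continuous on $\K$.

A \emph{triple} consists of sets $K_-,K_0,K_+$ with $K_-+K_+\subset2K_0$. For a function $H$ with $H'>0$, put
$$\Delta_H=\tfrac12H(\gamma(K_-))+\tfrac12H(\gamma(K_+))-H(\gamma(K_0)).$$
If the three measures are equal, then so are the sets, by the equality case of the Pr\'ekopa--Leindler inequality \cite{Dub}.

Let $G(K)$ be the supremum of $(H''/H')(\gamma(K))$ over those $H\in C^2$ for which $\Delta_H\le0$ on all triples close to $(K,K,K)$. This is a lower semicontinuous version of the concavity coefficient of \cite{Liv}. If $H_1''/H_1'\le H_2''/H_2'$, then $H_1$ is an increasing concave function of $H_2$. Since concavity is a local property, $H\circ\gamma$ is concave on every Minkowski segment along which $H''/H'\le G$.

By log-concavity, if a triple is close to $(K,K,K)$, then the whole segment from $K_-$ to $K_+$ is close to $K$. Approximating its ends from inside, we obtain
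\begin{equation}\label{smooth}
G(K)\ge\liminf\left(-M''(0)/M'(0)^2\right).
\end{equation}
Here $M(t)=\gamma(K_t)$, and the lower limit is over segments of smooth positively curved bodies with $M'(0)\ne0$ and $K_0\to K$.

We express $G$ in three scales, defining $D$, $d$ and $\kappa$ by
$$G(K)=\frac{s+D}{\phi(s)}=\frac{R-d}{2\phi(R)}=\varphi_n(\gamma(K))-\frac{\kappa}{\rho\, m(\rho)}.$$
Both $d$ and $\kappa$ are upper semicontinuous. Ehrhard's inequality says that $D\ge0$. Theorem \ref{A} will follow if every $K\in\K$ has $d\le0$ or $\kappa\le\varepsilon$.

\subsection{Computations for the ball}
Define $R_*$ by $R_*^3=6\log2\,\sqrt{2n}$. Then $R_*^2/2=(3\log2)^{2/3}n^{1/3}$.

\begin{lemma}\label{ball}
We always have $D\le(1-\kappa)\phi(s)/(\rho\, m(\rho))$; in particular, $\kappa\le1$. If $n\to\infty$ and $-C\le s\le Cn^{1/6}$, then $\rho\sim\sqrt n$ and $m(\rho)\sim\sqrt2\phi(s)$. If also $s\to\infty$ and $\kappa$ is bounded, then
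\begin{equation}\label{dk}
R^3d=2\log2\left(1-(1-3\kappa)(R/R_*)^3\right)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
The first claim says that $\log\rho$ is a concave function of $s$. Compare the density of $\log|X|$, for $X\sim\gamma$, with any Gaussian density. The logarithm of their ratio has negative third derivative and tends to $\pm\infty$ at $\mp\infty$. So the difference of the distribution functions has sign pattern $+$ or $+,-,+$. Thus $\log\rho$ exceeds each increasing affine function of $s$ on an interval, and it is concave.

Write $\rho=\sqrt{n-1}+y/\sqrt2$ with $|y|\le Cn^{1/6}$. By Stirling's formula,
$$m(\rho)=\sqrt2\,\phi(y)\exp\left(y^3/(6\sqrt{2n})+o(1)\right),$$
which gives the second claim.

Now let $y\to\infty$. Put $A=-(\log m)'(\rho)$, $B=-(\log m)''(\rho)$ and $z=A/\sqrt B$. Then $z^2=y^2+o(1)$ and $\varphi_n=A/m(\rho)$. Let
$$Q(x)=x\bP(x)/\phi(x)=\int_0^\infty e^{-v-v^2/2x^2}dv,$$
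so that $Q'(x)\sim2x^{-3}$. For $t>0$, the remainder in the second order expansion of $\log m(\rho+t)$ lies between $0$ and $\min(Bt^2/2,Ct^3/\sqrt n)$. Integrating in $t$ gives $2\bP(R)\varphi_n=Q(z)+o(z^{-4})$. Consequently,
$$R^2-z^2=2\log2-z^3/(3\sqrt{2n})+o(1),$$
$$R-2\phi(R)\varphi_n=\frac{\phi(R)}{\bP(R)}\left(Q(R)-Q(z)+o(z^{-4})\right)=\frac{R^2-z^2+o(1)}{R^3}.$$
Adding $2\phi(R)\kappa/(\rho\, m(\rho))=(1+o(1))\kappa/\sqrt{2n}$ yields (\ref{dk}).
\end{proof}

\section{The second variation}

\subsection{Perturbation by Gaussian noise}
Given $H\in C^4$ with $H'>0$, define $q$ by $q(H(a))=H''(a)/H'(a)^2$. For a set $K$ of measure $a$, evaluate $q$, $q'$ and $\Gamma=-q''/2$ at $H(a)$, and put
$$\pi_\Sigma=H'(a)P_\Sigma,\qquad \ell_\Sigma=H'(a)\sigma_\Sigma.$$
We call $K$ \emph{$H$-stable} if there is a linear functional $V$ on symmetric matrices, with $V(I)\le1$, such that
\begin{equation}\label{stab}
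\pi_\Sigma^2\left(\alpha^2q+2\alpha q'-\Gamma\right)\le\alpha^2\ell_\Sigma+2\alpha V(\Sigma)
\end{equation}
for all $\Sigma\ge0$ and $\alpha\in\R$. This property is unchanged when $H$ is multiplied by a positive constant.

\begin{lemma}\label{second}
Let $H_j\to H$ in $C^4$ on a neighborhood $J$ of $\gamma(K)$, and let $q'>0$. Suppose that a sequence of triples with $\gamma(K_-)<\gamma(K_+)$ converges to $(K,K,K)$, and that the $j$-th triple maximizes $\Delta_{H_j}$ among triples with measures in $J$. Then $K$ is $H$-stable.
\end{lemma}
\begin{proof}
Fix a large $j$ and omit it. Put $a_i=\gamma(K_i)$, $\tau_i=H(a_i)$, $c_\pm=\frac12$ and $c_0=-1$. Write $\tau_\pm=\tau\pm\delta$. Constant triples are competitors, so $\tau_0\le\tau$. By continuity we may assume that $\Sigma=S^2$ with $S>0$.

Take $\lambda_\pm>0$ with average $\lambda_0=1$. For $X\sim\gamma$, $z\in\R$ and small $r>0$, set
$$K_i^{r,z}=(I-r^2\Sigma)^{-1/2}\{x:\mathbb P(x+r\lambda_iSX\in K_i)\ge\Phi(z)\}.$$
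These sets are symmetric and convex. They form a triple by log-concavity, because for $x_0=(x_-+x_+)/2$,
$$K_0-x_0\supset\frac{\lambda_-}2\cdot\frac{K_--x_-}{\lambda_-}+\frac{\lambda_+}2\cdot\frac{K_+-x_+}{\lambda_+}.$$
Let $a_i(z)=\gamma(K_i^{r,z})$, and let $Z$ be standard normal. Then $\E a_i(Z)$ is the measure of $K_i$ under the centered Gaussian with covariance $I+r^2(\lambda_i^2-1)\Sigma$. Hence
\begin{equation}\label{mean}
\E a_i(Z)=a_i-\tfrac12r^2(\lambda_i^2-1)\sigma_\Sigma(K_i)+O(r^4).
\end{equation}

The linear map in the definition changes measures by $O(r^2)$. Without it, the set lies between the dilates $(1\pm C'r(1+|z|))K_i$, with $C'$ depending on $K_i$ and $S$. At a boundary point $x$ with a unique normal,
$$\mathbb P(x+ry+r\lambda_iSX\in K_i)\to\Phi\left(-\langle y,\nu\rangle/(\lambda_i|S\nu|)\right).$$
So the normal displacement there is $-rz\lambda_i|S\nu|+o(r)$. Dominated convergence in polar coordinates gives
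\begin{equation}\label{first}
a_i(z)=a_i-rz\lambda_iP_\Sigma(K_i)+o(r),
\end{equation}
both for each $z$ and in $L^2$ for $z=Z$.

Maximality and (\ref{first}) with $z=\pm1$ give $\sum c_i\lambda_i\pi_\Sigma(K_i)=0$ for all choices of $\lambda_\pm$. Thus the three numbers $\pi_\Sigma(K_i)$ have a common value $\pi$. Next, average the maximality inequality over $Z$; the event $|Z|>r^{-1/2}$ is negligible. By (\ref{mean}) and (\ref{first}), the terms of order $r^2$ give
$$\pi^2\sum c_i\lambda_i^2q(\tau_i)\le\sum c_i(\lambda_i^2-1)\ell_\Sigma(K_i).$$
Choose $\lambda_\pm=1\pm\alpha\delta$, use $q(\tau_0)\le q(\tau)$, and divide by $\delta^2$. Up to an error that vanishes as $j\to\infty$, this is (\ref{stab}) with
$$V(\Sigma)=\frac{\ell_\Sigma(K_+)-\ell_\Sigma(K_-)}{2\delta}.$$
The cases $\alpha=\pm1$ show that these linear functionals are bounded, so a subsequence converges.

Finally, for small $t>0$ compare with the triple
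$$(1-t)K_-,\qquad \tfrac{1-t}2K_-+\tfrac{1+t}2K_+,\qquad (1+t)K_+.$$
By log-concavity the middle set has measure at most $a_0(a_0/a_-)^t$. Differentiating at $t=0$ gives
$$\delta V(I)\le H'(a_0)a_0\log(a_0/a_-)=(1+o(1))(\tau_0-\tau_-)\le(1+o(1))\delta.\qedhere$$
\end{proof}

\begin{proposition}\label{touch}
Suppose that $G\ge(H''/H')\circ\gamma$ for all sets of measure near $a_*$, with equality for some set of measure $a_*$, and that $q'>0$ there. Then equality is attained by an $H$-stable set of measure $a_*$.
\end{proposition}
\begin{proof}
Let $H_\epsilon$ agree with $H$ to first order at $a_*$, with
$$H_\epsilon''/H_\epsilon'=H''/H'-(a-a_*)^4+\epsilon.$$
Maximize $\Delta_{H_\epsilon}$ over triples with measures in a small closed interval around $a_*$. For $\epsilon>0$ the maximum is positive, by the definition of $G$. In particular the end sets have different measures.

Let $\epsilon\to0$ along a convergent subsequence. The limit triple has $\Delta_{H_0}\ge0\ge\Delta_H$, and $H_0$ is a strictly concave function of $H$. So its measures agree, and it equals $(K,K,K)$ for some $K$. Since violating triples converge to it, $G(K)\le(H_0''/H_0')(\gamma(K))$. This forces $\gamma(K)=a_*$ and equality. Now apply Lemma \ref{second}, noting that $H_0$ and $H$ agree to fourth order at $a_*$.
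\end{proof}

We shall compute $q$ as follows. Let $r$ be $R$ or $\rho$, and put $q_0=-\frac d{dr}\log\frac{da}{dr}$. Thus $q_0=R$ or $q_0=\rho-(n-1)/\rho$. If $H_{rr}=-\beta(r)H_r$, then at a point where $H_r=1$,
\begin{equation}\label{qs}
\begin{split}
q&=q_0-\beta,\qquad q'=q_0'-\beta'+\beta(q_0-\beta),\\
q''&=q_0''-\beta''+\beta'q_0+3\beta q_0'-4\beta\beta'+2\beta^2(q_0-\beta).
\end{split}
\end{equation}

\subsection{Two consequences of stability}
The right side of (\ref{stab}) is linear in $\Sigma$, whereas $\pi_\Sigma^2$ is linear only for strips. The next two statements exploit this.

\begin{proposition}\label{rigid}
Let $K$ be $H$-stable, with $R\ge2$, $H'(a)=1/(2\phi(R))$, $q\ge0$ and $q'\ge1$. Then
$$\min(\theta,1)^{9/8}\le C\,\Gamma_+(\sqrt n+R).$$
\end{proposition}
\begin{proof}
Assume that $\theta>0$, and let $e$ attain it. Integrals below are taken against $\gamma_{\partial K}/(2\phi(R))$. By isoperimetry and (\ref{inrad}), $\pi_I\ge\frac12$. Let $\Pi$ be the projection onto $e^\perp$, and put
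$$\epsilon=\theta/\pi_I\le\min(1,2\theta),\qquad S=\epsilon\, e\otimes e+\Pi,\qquad \Sigma=S^2.$$
Then $\pi_\Sigma\le2\theta$. Apply (\ref{mom}) to $K$ and to its sections. Split the sections according to whether $|\psi|$ exceeds $R+\sqrt{2\log_+(1/\theta)}$, and use (\ref{sec}). This gives
$$\ell_\Sigma=\epsilon^2\ell_I+(1-\epsilon^2)\ell_\Pi\le C\theta\left(\sqrt n+R+\sqrt{\log_+(1/\theta)}\right).$$

We claim that $\int\operatorname{dist}(S\nu,\R v)\ge\theta/8$ for every unit vector $v$. If $\epsilon\ge\frac12$ or $|v_1|\ge\frac18$, then $\operatorname{dist}(\nu,\R S^{-1}v)\le8\operatorname{dist}(S\nu,\R v)$, and the claim follows from the definition of $\theta$. Otherwise,
$$\frac\theta2\le\epsilon\int|\nu_1|\le\frac{\pi_\Sigma}8+\int\operatorname{dist}(S\nu,\R v),$$
which also proves it.

For standard normal variables with correlation $t$, the quantity $\E|ZZ'|$ is a power series in $t^2$ with nonnegative coefficients. Hence $\E|ZZ'|\le1-(1-\frac2\pi)(1-t^2)$. Let $\nu,\nu'$ be two copies of the normal, and let $\omega$ be the angle between $S\nu$ and $S\nu'$. For $X\sim\gamma$, the claim and the Cauchy--Schwarz inequality give
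$$\pi_\Sigma^2-\E\pi_{SX}^2\ge\frac13\iint|S\nu||S\nu'|\sin^2\omega\ge\frac{\theta^2}{192}.$$
So there is an orthonormal basis $(e_j)$ with $\pi_\Sigma^2-\sum_j\pi_{Se_j}^2\ge c\theta^2$.

Add (\ref{stab}) for $(\Sigma,\alpha)$ to (\ref{stab}) for all the pairs $(Se_j\otimes Se_j,-\alpha)$. The terms with $V$ cancel, leaving $c\alpha\theta^2\le\alpha^2\ell_\Sigma+\Gamma_+\pi_\Sigma^2$ for every $\alpha>0$. Therefore
$$\theta\le C\,\Gamma_+\left(\sqrt n+R+\sqrt{\log_+(1/\theta)}\right),$$
which implies the statement.
\end{proof}

\begin{proposition}\label{mix}
Consider a sequence of $H$-stable sets with $s\to\infty$, $s\le Cn^{1/6}$ and $H'(a)=1/\phi(s)$. Suppose that
$$q\ge0,\qquad q'\to1,\qquad \Gamma\le\frac{1+o(1)}{\sqrt{8n}},\qquad \pi_I\le C,$$
and that $\pi_e\ge c_0>0$ for some unit vectors $e$. Then there is $\eta=\eta(c_0)\in(0,\frac12]$ such that eventually $w_\eta<0.45$ in the direction $e$.
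\end{proposition}
\begin{proof}
By (\ref{mom}) and Lemma \ref{ball}, $\ell_e\le Cs$ and $\ell_I\le(1+o(1))\sqrt{2n}$. Taking $\alpha=-n^{-1/3}$ in (\ref{stab}) gives $V(e\otimes e)\le\pi_e^2+o(1)$. Now take $\Sigma=I+\eta^{-1}e\otimes e$ and $\alpha=\pi_\Sigma/(2\sqrt n)$. With $z=\pi_e/\sqrt\eta$, we get
\begin{equation}\label{mixeq}
\pi_\Sigma-\frac{1+z^2}{\pi_\Sigma}\le\frac1{\sqrt2}+o(1).
\end{equation}

We have $\phi(x)\le(1+\eta R)\bP(x)$ for $x\le\eta R$. Applying this at the endpoints of the chords parallel to $e$, we see that the slab $\{|x_1|\le\eta R\}$ contributes at most $\eta+o(1)$ to $\pi_e$. Together with (\ref{slab}), this gives
$$\pi_\Sigma\ge z+w_\eta-2\sqrt\eta-o(1).$$
If $w_\eta\ge0.45$ and $\eta$ is small, then $\pi_\Sigma\ge z+0.4$ and $z$ is large. The left side of (\ref{mixeq}) then exceeds $0.75$, a contradiction.
\end{proof}

\section{Estimates via planar symmetrization}

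\begin{proposition}\label{planar}
Let $K\in\K$ with $R\ge C$.
\begin{enumerate}
\item[(a)] $d\le6R^{-3}$.
\item[(b)] If $\eta\in(0,\frac12]$, $R\ge R_0(\eta)$, and $w_\eta<0.45$ in some direction, then $d\le e^{-c\eta\sqrt R}$.
\item[(c)] $d\le CR^3\theta^2$.
\end{enumerate}
Consequently,
\begin{equation}\label{dtheta}
R^3d\le C\min(\theta,1)^{3/2}.
\end{equation}
\end{proposition}

Indeed, if $\theta\ge0.2$ then (\ref{dtheta}) follows from (a). Otherwise (\ref{slab}) gives $w_{1/2}<0.45$, and we take the geometric mean of (b) and (c) with weights $\frac14$ and $\frac34$.

\subsection{The setting, and the proof of (a)}
The map $K\mapsto K^*$ is continuous, preserves measure and $w_\eta$, and sends triples to triples by Ehrhard's inequality. The set $K^*$ is symmetric about the vertical axis and closed downwards. Such sets are approximated from inside by sets $B-\R_+e_2$, where $B$ is smooth, positively curved, symmetric about the vertical axis, and widest below the horizontal axis.

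As in (\ref{smooth}), it therefore suffices to consider a Minkowski segment $A_t$ of such approximations, with $R'(0)=1$, and to bound $d=R''(0)$. In (c) we may replace $\theta$ by
$$\theta_0=\frac1{\phi(R)}\int_0^\infty\phi(\psi(x))\phi(x)\,dx.$$
This is a multiple of the barycenter, so it is continuous, and (\ref{sec}) bounds it by $\theta$ for the minimizing direction. From now on $R=R(0)$.

Let $u(t)=\bP(R(t))$ be the measure of $A_t^c$ in the right half-plane. Put
$$\LL f=f''(0)+2Rf'(0)+(R^2+1)f(0),$$
$$\Xi(g)=(R^2+1)\bP(g)-R^2\phi(g)/g.$$
Direct computation gives $\Xi'(g)=\phi(g)(R^2/g^2-1)$ and
\begin{equation}\label{Lline}
\begin{split}
\LL u&=\Xi(R)-d\,\phi(R),\\
\LL\,\bP(g+kt)&=\Xi(g)+g\phi(g)(k-R/g)^2.
\end{split}
\end{equation}
Since $\Xi(R)=\int_R^\infty(x-R)^2\phi(x)\,dx$, the ratio $\xi=\Xi(R)/u(0)$ lies in $[0,2/R^2]$. We shall use repeatedly that $\LL u\ge\LL f$ whenever $u\ge f-o(t^2)$ with equality at $t=0$.

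Let $r(\vartheta)$, for $-\pi/2<\vartheta\le\pi/2$, be the radial function of $A_0$. Let $h(1+kt)$ be the support function of $A_t$ at the corresponding normal. The radial function of $A_t$ is at most $r(1+kt)$. Hence $\LL u\ge\int\Omega\,d\vartheta$, where
$$\Omega=\frac{e^{-r^2/2}}{2\pi}\,\mathcal G,\qquad \mathcal G=(r^2k-R)^2+1-r^2k^2.$$
Minimizing in $k$ and using (\ref{inrad}) gives $\mathcal G\ge1-R^2/(r^2-1)\ge-4/R^2$. So for every set of angles $T$,
\begin{equation}\label{crude}
d\,\phi(R)+\int_T\Omega\le6\phi(R)/R^3.
\end{equation}
This proves (a).

\subsection{Proof of (b)}
Assume that $d>0$. Call an angle \emph{low} if $r^2\le R^2+13$. Let $y$ be the component of the boundary point along the counterclockwise tangent. Then $r^2=h^2+y^2$ and $(r^2)'=2r^2y/h$.

At a low angle $|y|\le4$, so $r^2\le R^2+C$ within angular distance $1/R$. That sector contributes at least $cu(0)$ to $u(0)$. Thus the low angles are covered by $C$ intervals of length $4/R$. It follows that $[\frac{\pi-\eta}2,\frac\pi2]$ contains an interval of length $c\eta$ free of low angles. Let $\vartheta_m$ be its midpoint, and let $(\vartheta_-,\vartheta_+)$ be the maximal such interval around $\vartheta_m$. Since $w_\eta<0.45$, the sector above $\vartheta_m$ contributes at most $u(0)/2$. On $(\vartheta_-,\vartheta_+)$, with $Y=r^2k-R$,
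\begin{equation}\label{Gpos}
\mathcal G=Y^2+1-(Y+R)^2/r^2\ge Y^2/2+8/R^2,\qquad k^2\le4\mathcal G.
\end{equation}

\emph{Cutting along a tangent.} Let $E$ be the set of angles in $(\vartheta_-,\vartheta_m)$ with $y\ge-1$, and take $\vartheta_0\in E$. Intersect the supporting half-planes of $A_t$ whose normals lie between $e_1$ and the normal at $\vartheta_0$. The complement of the resulting set has measure $\bP(g(t))$, and $g$ is concave by Ehrhard's inequality. At $t=0$ its boundary follows $\partial A_0$ up to $\vartheta_0$, and then the tangent ray.

Let $v(t)$ be the measure lying beyond the moving tangent line, in the sector spanned by this ray. Let $u_1(t)$ be the part of $u(t)$ below $\vartheta_0$. The point of tangency moves by $O(t)$, so
$$u_1(t)\ge\bP(g(t))-v(t)-O(|t|^3),$$
with equality at $t=0$.

As a function of $\bP(g)$, the quantity $\Xi(g)$ is concave. It vanishes at $0$, is largest at $u(0)$, and has slope at least $-4/R^2$ up to $2u(0)$. Since $u_1(0)\le u(0)$, we get
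$$\Xi(g(0))\ge\xi u_1(0)-4v(0)/R^2.$$
Along the ray $k$ is constant and $d\vartheta\le2\,dy/R$. If $r^2$ has changed by $b$ from its value at $\vartheta_0$, then (\ref{Gpos}) gives $\mathcal G+4/R^2\le C(1+b^2)\mathcal G(\vartheta_0)$. Because $y(\vartheta_0)\ge-1$, we have $\int(1+b^2)e^{-b/2}dy\le C$ along the ray. By (\ref{Lline}), the lower sector therefore contributes to $\LL u$ at least
$$\xi u_1(0)-C\,\Omega(\vartheta_0)/R.$$

The same bound holds for the sector above any $\vartheta_0'\in(\vartheta_m,\vartheta_+)$ with $y\le1$. Here we use the normals between the normal at $\vartheta_0'$ and its mirror image. All the measures are doubled, and the argument applies because twice the measure of this sector is at most $u(0)$. Between the two cuts $\mathcal G\ge\xi+\mathcal G/2$. Adding the three contributions,
$$d\,\phi(R)+\frac12\int_{\vartheta_0}^{\vartheta_0'}\Omega\le\frac CR\big(\Omega(\vartheta_0)+\Omega(\vartheta_0')\big).$$
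If there are no low angles on one side of $\vartheta_m$, we make no cut on that side and omit its term.

\emph{Choosing the cut.} On at least one side, say the lower, it follows that
$$f(\vartheta):=d\,\phi(R)+\int_\vartheta^{\vartheta_m}\Omega\le\frac CR\,\Omega(\vartheta)\qquad\text{for all }\vartheta\in E.$$
The function $f$ decreases, and $f'\le-cRf$ on $E$. By (\ref{crude}), $d\le e^{-cR|E|}$.

Let $\vartheta_1$ be the first angle in $(\vartheta_-,\vartheta_m)$ with $r^2=R^2+R$, or $\vartheta_m$ if there is none. On $[\vartheta_-,\vartheta_1]$ we have $|y|\le2\sqrt R$ and $R\le r^2/h\le2R$. Integrating $(r^2)'$ gives
$$10R^{3/2}|E|\ge r^2(\vartheta_1)-r^2(\vartheta_-)+2R(\vartheta_1-\vartheta_-)\ge c\eta R.$$
This proves (b).

\subsection{Proof of (c)}
By (a), we may assume that $R\theta_0$ is smaller than any given absolute constant. Let $g(z)$ be the half-width of $A_0$ at height $z$. It is nonincreasing, and
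$$u(0)=\int\bP(g(z))\phi(z)\,dz,\qquad \theta_0\phi(R)=\int\phi(z)\,d\bP(g(z)).$$
Hence $|\bP(g(z))-\bP(R)|\le C\theta_0\phi(R)$ for $z=6,7$, and so $|g(z)-R|\le C\theta_0$ there. By concavity, $-C\theta_0\le g(z)-R\le C\theta_0(7-z)$ for $z\le6$. Put $x_*=g(6)$, and let $k$ be the horizontal velocity of the boundary at height $6$.

First consider the part of $A_t^c$ below height $6$, together with the quadrant $\{z>6,\ x>x_*+kt\}$. Apply (\ref{Lline}) on horizontal lines. With $\delta=|k-R/x_*|$, these two regions contribute to $\LL u$ at least
\begin{equation}\label{lowpart}
\Xi(R)+\phi(R)\left(cR\delta^2-C\theta_0^2\right).
\end{equation}

The remaining part lies over $0<x<x_*+kt$. Substitute $x+tU(x)$ for $x$, where $U(0)=0$ and $U(x_*)=k$. Using supporting lines, its measure is at least
$$\int_0^{x_*}\bP(\psi+t\zeta)\,\phi(x+tU)(1+tU')\,dx,\qquad \zeta=\partial_t\psi+U\partial_x\psi.$$
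Here $\psi+t\zeta\ge6$ for small $t$, because $\zeta(x_*)=0$ and $\psi'(x_*)<0$. Apply $\LL$, minimize in $\zeta$, and use $\phi(\psi)/\psi\le(1+\psi^{-2})\bP(\psi)$. The contribution is at least
\begin{equation}\label{toppart}
\int_0^{x_*}\bP(\psi)\phi(x)\left[1-U^2-U'^2-\frac{(R+U'-xU)^2}{\psi^2}\right]dx.
\end{equation}

Put $b=x_*^2-x^2$. We claim that $\psi^2\ge b+21$. For $b\le15$ this follows from $\psi\ge6$. For $b>15$, integrating over $[x,x+1/R]$ gives $\theta_0\phi(R)\ge c\phi(\psi(x))\phi(x)/R$. This suffices because $R\theta_0$ is small.

Take $U=kU_0$, where $U_0(0)=0$ and
$$U_0'=\mu\min\{1,x_*(x_*-x)/2\},\qquad \mu=x_*/(x_*^2-1).$$
Then $U_0(x_*)=1$. Put $B=x_*+U_0'-xU_0$. We check that $1-U_0^2-U_0'^2\ge B^2/\psi^2$.
\begin{itemize}
\item Where $U_0'=\mu$, we have $b\ge\frac72$, $B=\mu b$, and $1-U_0^2-U_0'^2\ge\mu^2(b-3)$. Moreover $(b-3)(b+21)\ge b^2$.
\item Where $U_0'=\mu j$ with $j<1$, we have $1-U_0=\mu j^2/x_*$. So $0\le B\le4\mu j$ and $1-U_0^2-U_0'^2\ge\mu^2j^2/2$, while $\psi^2\ge36$.
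\end{itemize}
Since $R+U'-xU=kB+R-kx_*$ and $|B|\le2R$, the bracket in (\ref{toppart}) is at least $-CR^2(\delta+\delta^2+\theta_0)$. The weight in (\ref{toppart}) has total mass at most $\theta_0\phi(R)$. Combining this with (\ref{lowpart}),
$$d\le C\theta_0^2-cR\delta^2+CR^2\theta_0(\delta+\delta^2+\theta_0)\le CR^3\theta_0^2.$$
This completes the proof of Proposition \ref{planar}. \qed

\section{Lower bounds for the Gaussian perimeter}

In this section we consider sequences of sets $K\in\K$ with $n\to\infty$.

\subsection{Small measure}

\begin{proposition}\label{small}
If $s\to-\infty$, then $P\ge(1-o(1))\,m(\rho)$.
\end{proposition}
\begin{proof}
Fix $\delta\in(0,1)$, and put $a=\gamma(K)$ and $\beta=(1+\delta)P/a$. Let $\mu$ be the probability measure proportional to $e^{-\beta\operatorname{dist}(x,K)}\gamma$. By log-concavity, $\gamma(K+rB_2^n)\le ae^{rP/a}$. So the entropy $\mathcal H$ of $\mu$ relative to $\gamma$ is at least $\log(1/a)-C_\delta$.

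Let $x-U(x)$ be the Brenier map from $\gamma$ to $\mu$, and put $W^2=\E|U|^2$. By Caffarelli's contraction theorem \cite{Caf}, the eigenvalues $t_i$ of $DU$ lie in $[0,1)$ almost everywhere. Let $f(t)=-t-\log(1-t)$. The change of variables formula, and integration by parts for the inverse map as in \cite{CE}, give
$$\mathcal H=\frac{W^2}2+\E\sum f(t_i),\qquad \beta W\ge W^2+\E\sum\frac{t_i^2}{1-t_i}.$$
Since $U$ is odd, the Poincar\'e inequality gives $W^2\le\E\sum t_i^2$.

Define $t\in(0,1)$ by $\mathcal H=n(t^2/2+f(t))$. As $f$ is a convex increasing function of $t^2$, we get $W^2\le nt^2$. Also $t^2/(1-t)$ is a convex function of $f(t)$, with slope at least $2$. Hence $\beta W\ge nt^2+nt^2/(1-t)$. In terms of $r=1-t$,
$$\beta\ge\sqrt n\,(1/r-r),\qquad \mathcal H=I(r):=n\left(\frac{r^2-1}2-\log r\right).$$

Put $r_1=\rho/\sqrt n$; then $n(1-r_1)^2\to\infty$. Chernoff's bound gives $\log(1/a)\ge I(r_1)$, so $I(r)\ge I(r_1)-C_\delta$. The derivative of $\log(1/r-r)$ with respect to $I$ is $(1+r^2)/(n(1-r^2)^2)$. Therefore $\beta\ge(1-o(1))(n-\rho^2)/\rho$. On the other hand,
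$$a\ge\rho\, m(\rho)\int_0^\infty e^{-(n-\rho^2)y-\rho^2y^2}dy=(1-o(1))\frac{\rho\, m(\rho)}{n-\rho^2}.$$
Multiply the last two bounds and let $\delta\to0$.
\end{proof}

\subsection{Sets close to equality in Ehrhard's inequality}

\begin{proposition}\label{dich}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $s$ is bounded and $D\to0$;
\item[(b)] $s\to\infty$, $s^3D$ is bounded, and $\max_{|e|=1}P_e=o(\phi(s))$.
\end{enumerate}
Then $P\ge(\sqrt2-o(1))\,\phi(s)$.
\end{proposition}

By (\ref{smooth}) and continuity, we may assume that $K=K_0$ lies on a segment $K_t$ of smooth bodies with $-s''(0)/s'(0)^2=D$. For $0\le r<1$, define
$$\Phi(\Psi(r,x,t))=\gamma\left((K_t-x)/\sqrt{1-r}\right).$$
By Ehrhard's inequality, $\Psi$ is concave in $(x,t)$. It solves
\begin{equation}\label{pde}
\partial_r\Psi+\tfrac12\Delta\Psi=\tfrac12\Psi|\nabla\Psi|^2.
\end{equation}
All derivatives below are evaluated at $t=0$. Put $p=\nabla\Psi$, $A=-\nabla^2\Psi\ge0$ and $\lambda=\phi(\Psi)/\bP(\Psi)$. Half-spaces maximize the length of the barycenter, so $|p|^2\le1/(1-r)$.

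Let $X_r$ be Brownian motion conditioned on $X_1\notin K$. Then $dX=dW-\lambda p\,dr$, where $W$ is a Brownian motion. We evaluate all functions at $(r,X_r)$, and put $\Lambda_r=\frac12\int_0^r|p|^2$. Fix $T<1$; constants may depend on $T$. We write $\|\cdot\|$ for the Hilbert--Schmidt norm.

\begin{lemma}\label{three}
Under either assumption there are times $r_0\to0$ such that the following quantities tend to zero in probability:
$$|p_{r_0}|,\qquad \int_{r_0}^T\|A\|_{op}^2\,dr,\qquad \int_{r_0}^T\left((1-r)|p|^2+\frac{(1-r)^2}2\|A\|^2-1\right)_+dr.$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{dich}]
By (\ref{pde}) and It\^o's formula,
\begin{equation}\label{dPsi}
d(\Psi e^\Lambda)=e^\Lambda\left(p\cdot dW-(\lambda-\Psi)|p|^2dr\right),
\end{equation}
$$d|p|^2=\left(|p|^4+\|A\|^2+2(\lambda-\Psi)\langle Ap,p\rangle\right)dr-2\,Ap\cdot dW.$$
We have $0<\lambda-\Psi\le1+\Psi_-$. So (\ref{dPsi}) shows that $\sup_{r\le T}(\lambda-\Psi)$ is bounded in probability, and that $\sup_{r\le T}\lambda_r/\lambda_0$ has bounded moments.

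The equation
$$y'=y^2+\frac{2(1-(1-r)y)}{(1-r)^2},\qquad y(0)=0,$$
has the solution $2r/(1-r^2)$. By Lemma \ref{three} and Gronwall's inequality, $|p|^2\le2r/(1-r^2)+o(1)$ on $[r_0,T]$, in probability. Hence $e^{\Lambda_T}\le(1-T^2)^{-1/2}+o(1)$. The process $\lambda e^\Lambda$ is a martingale, so
$$\E\lambda_T\ge\left(\sqrt{1-T^2}-o(1)\right)\lambda_0.$$
On the other hand, $\gamma(K^c)\,\E\lambda_T$ is the mean of $\phi(\Psi_T)$ for unconditioned Brownian motion. By Gaussian isoperimetry at variance $1-T$, this mean is at most $\sqrt{1-T}\,P$. Thus $P\ge(\sqrt{1+T}-o(1))\phi(s)$. Let $T\to1$.
\end{proof}

\subsection{Proof of Lemma \ref{three} in case (a)}
The conditioning has bounded density, so we may take $X$ to be standard Brownian motion. We choose $r_0=0$; by symmetry, $p_0=0$.

On $[0,T]$ the process $|\Psi|$ is bounded in probability. The spatial derivatives of $\Phi(\Psi)$ are martingales, and by Bessel's inequality their Hilbert--Schmidt norms are bounded independently of $n$. So $\|A\|$ is bounded in probability. For the same reason, $A$ changes by $O(\sqrt\delta)$ in this norm over a time $\delta$, in probability.

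Normalize $\partial_t\Psi(0,0,0)=1$. For a direction $\xi=(v,1)$ in the variables $(x,t)$, put
$$y=\partial_\xi\Psi,\qquad \zeta=-\nabla\partial_\xi\Psi=Av-\nabla\partial_t\Psi.$$
Let $v_0=0$ and $dv/dr=-yp-\frac12(1-\Psi)\zeta$. Differentiating (\ref{pde}) twice shows that the nonnegative process $-\phi(\Psi)\partial_\xi^2\Psi$ has drift $-\phi(\Psi)|\zeta|^2$. Hence
$$\E\int_0^T\phi(\Psi)|\zeta|^2dr\le\phi(s)D\to0.$$
Also $dy=-\frac12|p|^2y\,dr$, up to terms linear in $\zeta$. So $y-e^{-\Lambda}\to0$ and $v_r+\int_0^re^{-\Lambda}p\to0$ in probability. Consequently, for a uniformly chosen $r$, the vector $A_r\int_0^re^{-\Lambda}p$ is within $o(1)$ of a function of $(r,X_r)$.

Resample the path on $[r-\delta,r]$, keeping its endpoints, and call the new path $X'$. On that interval, $e^{-\Lambda}p$ changes by $-e^{-\Lambda_{r-\delta}}A_{r-\delta}(X-X_{r-\delta})+O(\delta)$. Subtracting the expressions for the two paths,
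$$A_rA_{r-\delta}\int_{r-\delta}^r(X-X')=O(\delta^2)+o(1)$$
in probability. The integral is independent of the endpoints and has law $N(0,\delta^3I/6)$. So $\|A_r^2\|=O(\sqrt\delta)+o(1)$. Since $\delta$ is arbitrary, $\|A\|_{op}\to0$ in probability.

Finally, fix $(r,x)$, let $Z\sim\gamma$, and consider
$$N=\sqrt{1-r}\;p\cdot Z-\frac{1-r}2\left(\langle AZ,Z\rangle-\tr A\right).$$
Its variance is $\mathcal V=(1-r)|p|^2+\frac{(1-r)^2}2\|A\|^2$. Integration by parts gives
$$\E\left[N1_K(x+\sqrt{1-r}Z)\right]=\phi(\Psi)\left(\mathcal V+\frac{(1-r)^2}2\Psi\langle Ap,p\rangle\right).$$
When $\|A\|_{op}\to0$, the variable $N$ is asymptotically normal. The left side is then at most $\phi(\Psi)\sqrt{\mathcal V}+o(1)$. Thus $\mathcal V\le1+o(1)$. \qed

\subsection{Proof of Lemma \ref{three} in case (b)}
Fix $T_1\in(T,1)$. Put $f=\log\bP(\Psi)$, $b=\nabla f=-\lambda p$ and $B=\nabla^2f$. The processes $b$ and $B+b\otimes b$ are martingales, and $df=b\cdot dW+\frac12|b|^2dr$. Moreover,
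\begin{equation}\label{BA}
B=\lambda A-\lambda'\,p\otimes p,\qquad \lambda'=\lambda(\lambda-\Psi)\in(0,1).
\end{equation}
Let $\tau$ be the exit time of $\Psi$ from $[cs,2s]$, capped at $T_1$. By (\ref{dPsi}), for small $c$ we have $\mathbb P(\tau<T_1)\le e^{-c's^2}$. Also $\sup_{r\le T_1}|b|/s$ has bounded moments.

\emph{Step 1: a variance bound.} Put $k=\lambda^2/\lambda'$. The concavity of $\Psi$ gives $\partial_\xi^2f\ge-(\partial_\xi f)^2/k$ for every direction $\xi$ in $(x,t)$. Up to time $\tau$, we have $k=\Psi^2+O(1)$ and $-2f=\Psi^2+2\log\Psi+O(1)$. With $M=\int_0^\tau b\cdot dW$ and $S=\int_0^\tau|b|^2$, it follows that
$$k_\tau=k_0-2M-S+O(1).$$
Rescale $t$ so that $\partial_tf=k_0$ at the origin. Then $\partial_t^2f=-k_0+Dk_0^2/\lambda_0=-k_0+O(1)$ there.

Let $\xi_r=(-\int_0^rb,\,1)$, $\zeta=\nabla\partial_\xi f$ and $Z=\int_0^\tau(\zeta+b)\cdot dW$. The process $\partial_\xi^2f$ has drift $|b|^2-|\zeta+b|^2$. At time $\tau$,
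\begin{equation}\label{Y}
\partial_\xi f=k_0+Z-M-S=k_\tau+Z+M+O(1).
\end{equation}
Since $\E M^2=O(s^2)$, taking expectations gives
$$-k_0+O(1)+\E S-\E Z^2\ge-\E\frac{(\partial_\xi f)^2}{k_\tau}\ge-k_0+\E S-O(1)-O(s^{-2})\E Z^2.$$
Hence $\E Z^2=O(1)$.

On the event $\tau=T_1$, (\ref{Y}) shows that $Z$ differs by a function of $X_{T_1}$ from
$$J=\frac12\int_0^{T_1}|b|^2-b_{T_1}\cdot\int_0^{T_1}b.$$
Comparing two paths that are conditionally independent given $X_{T_1}$, we obtain $\E\operatorname{Var}(J\mid X_{T_1})=O(1)$.

\emph{Step 2: early times.} We claim that $\E|b_r|^2=o(s^2)$ at $r=N/s^2$, for each fixed $N$. Let $v=s^{-1}b_{T_1}1_{\{\Psi_{T_1}\le2s\}}$, a bounded random vector. For every unit vector $e$,
$$\E|v\cdot e|\le P_e/(s\gamma(K^c))=o(1).$$
So $v\cdot v'\to0$ in probability, where $v'$ is an independent copy.

Fix $\alpha>0$, and let $Y=\alpha v+Z'$ with $Z'\sim\gamma$ independent. Write $\mathcal D$ for relative entropy and $\mathcal I$ for mutual information. Then $\mathcal D(Y\|\gamma)\le\log\E e^{\alpha^2v\cdot v'}=o(1)$. Given $X_{T_1}$, the path is a Brownian bridge. So the contraction of entropy along the Ornstein--Uhlenbeck semigroup, applied conditionally on $Y$, gives
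$$\mathcal I(X_r;Y)\le\frac r{T_1}\left(\log\frac1{\gamma(K^c)}+C\alpha^2\right)\le CN+o(1).$$
Entropy relative to $\gamma$ dominates half the squared mean. Therefore
$$\frac{\alpha^2}2\,\E|\E(v\mid X_r)|^2\le\mathcal I(X_r;Y)+\mathcal D(Y\|\gamma)\le CN+o(1).$$
Since $\alpha$ is arbitrary, the claim follows. By a diagonal argument, choose $r_0\to0$ with $s^2r_0\to\infty$ and $\E|b_{r_0}|^2=o(s^2)$. Then $p_{r_0}\to0$ in probability.

\emph{Step 3: large eigenvalues.} Let $h(r)=\min\{1,r/r_0,(T_1-r)/r_0\}$ and $\mathsf C_r=\operatorname{Cov}(b_{T_1}\mid X_r)$. Gaussian integration by parts for the bridge gives
$$\E\left[J\;b_{T_1}\cdot\int_0^{T_1}h'\,dX\right]=\int_0^{T_1}h\,\E\langle B_rb_{T_1},b_r-b_{T_1}\rangle=-\int_0^{T_1}h\,\E\tr(B_r\mathsf C_r).$$
By Step 1, the left side is $O(s\|h'\|_2)=o(s^2)$. We have $B_r=\mathsf C_r+\E(B_{T_1}\mid X_r)$, and $B\ge-p\otimes p$ by (\ref{BA}). Hence $\tr(B_r\mathsf C_r)\ge\frac12\|\mathsf C_r\|^2-C$.

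Put $\delta=T_1-r$. Given $X_r$, the covariance of $X_{T_1}$ is $\delta(I+\delta B_r)$, and its covariance with $b_{T_1}$ is $\delta B_r$. Thus $\mathsf C_r\ge\delta B_r^2(I+\delta B_r)^{-1}$. For the eigenvalues $\mu_i$ of $B_r$, we conclude that
\begin{equation}\label{eig}
\int_{r_0}^T\E\sum_i\min(\mu_i^2,\mu_i^4)\,dr=o(s^2).
\end{equation}
By (\ref{BA}), this proves the second assertion of the lemma.

Finally, given $X_r$, the law of $(X_1-X_r)/\sqrt{1-r}$ has entropy $-f$ relative to $\gamma$. Its mean is $\sqrt{1-r}\,b$ and its covariance is $I+(1-r)B$. Gaussian laws minimize relative entropy for given mean and covariance, so
$$(1-r)|b|^2+\sum_i\Big((1-r)\mu_i-\log(1+(1-r)\mu_i)\Big)\le-2f.$$
For each $\epsilon>0$, we have $x-\log(1+x)\ge(\frac12-\epsilon)x^2-C_\epsilon\min(x^2,x^4)$. On the event $\tau=T_1$, divide by $\lambda^2=(1+o(1))(-2f)$. The third assertion now follows from (\ref{BA}) and (\ref{eig}). \qed

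\section{Proofs of Theorems \ref{A} and \ref{B}}

\subsection{Below the transition}

\begin{proposition}\label{below}
Let $\eta\in(0,1)$ and $n\ge n_0(\eta)$. Then $\kappa\le\eta$ for every $K\in\K$ with $R\le(1-\eta)R_*$.
\end{proposition}
\begin{proof}
Suppose this fails along a sequence of dimensions. Let $\chi$ be a smooth nondecreasing function of $\rho$, equal to $0$ when $R\le(1-\eta)R_*$ and to $1$ when $R\ge R_*$. The interval between these two radii has length tending to infinity, so we may take $\chi',\chi''=o(1)$.

Put $\kappa_0=\sup_\K(\kappa-\chi)>\eta$. For fixed $n$, the inequality of \cite{EM} gives $aG\ge\frac1n-1$, and hence $\limsup\kappa\le0$ as $a\to0$. Also $\kappa\le1$. So the supremum is attained at a set with $R<R_*$.

Define $H$ in the variable $\rho$ by $\beta=(\kappa_0+\chi)/\rho$. At the touching level $\kappa=\kappa_0+\chi\in(\eta,1]$, and (\ref{qs}) gives, with $N=n-1+\kappa$,
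$$q=\rho-\frac N\rho,\qquad q'=1+\kappa+\frac{(1-\kappa)N}{\rho^2}+o(1),$$
$$\Gamma\le\frac{(1-\kappa)^2N}{\rho^3}-\frac{\kappa(1+\kappa)-o(1)}\rho.$$
Here we used that $q_0\ge0$ wherever $\chi'\ne0$. By Proposition \ref{touch}, we may take the touching set $K$ to be $H$-stable.

Apply (\ref{stab}) with $\Sigma=I$ and $\alpha=(1-\kappa)/\rho$. The terms containing $N$ cancel, and $\ell_I\le\rho$ by (\ref{mom}). We obtain $\pi_I^2(3-\kappa-o(1))\le(1-\kappa)(3-\kappa)$. Therefore
\begin{equation}\label{lowP}
P^2\le(1-\eta+o(1))\,m(\rho)^2.
\end{equation}

By Proposition \ref{small}, $s$ is bounded below. By Lemma \ref{ball}, $D\le C/\sqrt n$ and $m(\rho)\sim\sqrt2\phi(s)$. So (\ref{lowP}) and Proposition \ref{dich} show that, along a subsequence, $s\to\infty$ and $P_e\ge c_0\phi(s)$ for some unit vectors $e$.

Multiply $H$ by $m(\rho)/\phi(s)\to\sqrt2$. Then $K$ satisfies the assumptions of Proposition \ref{mix}. By Proposition \ref{planar}(b), $R^3d\le o(1)$. But $\kappa>\eta$ and $R<R_*$, so (\ref{dk}) gives $R^3d\ge c\eta-o(1)$. This is a contradiction.
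\end{proof}

\subsection{Across the transition}

\begin{proposition}\label{above}
Let $\varepsilon\in(0,1)$, $0<\eta\le c\varepsilon^4$ and $n\ge n_0(\varepsilon,\eta)$. Put
$$R_-=(1-\eta)R_*,\qquad R_+=(1+\varepsilon/2)R_*,\qquad y=\frac{(R_+-R)_+}{R_+-R_-}.$$
Then $d\le10\eta R_*^{-3}y^8$ for every $K\in\K$ with $R\ge R_-$.
\end{proposition}
\begin{proof}
Let $\beta_0=10\eta R_*^{-3}y^8$. At $R=R_-$ we have $d<\beta_0$, by Proposition \ref{below} and (\ref{dk}). Suppose that $\delta=\sup_{R\ge R_-}(d-\beta_0)>0$. By Proposition \ref{planar}(a), the supremum is attained at a set with $R>R_-$.

Define $H$ in the variable $R$ by $\beta=\beta_0+\delta$. Since $0\le\beta\le R$ and $\beta'\le0$, (\ref{qs}) gives
$$q\ge0,\qquad q'\ge1,\qquad 2\Gamma\le\beta''-R\beta'\le\frac{C\eta y^6}{\varepsilon\sqrt n}.$$
By Proposition \ref{touch}, there is an $H$-stable set with $d=\beta$. Proposition \ref{rigid} and (\ref{dtheta}) give
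$$R^3\beta\le C\left(\Gamma_+(\sqrt n+R)\right)^{4/3}.$$
If $y=0$, the right side vanishes while $\beta>0$. If $y>0$, then $R\le R_+$, and we get $\eta y^8\le C(\eta/\varepsilon)^{4/3}y^8$. This is false when $\eta\le c\varepsilon^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
Take $\eta=c\varepsilon^4$. If $R\le R_-$, then $\kappa\le\varepsilon$ by Proposition \ref{below}. If $R\ge R_+$, then $d\le0$ by Proposition \ref{above}. In between, Proposition \ref{above} gives $R^3d\le C\eta$. If $\kappa>\varepsilon$ there, (\ref{dk}) would give $R^3d\ge c\varepsilon$, so again $\kappa\le\varepsilon$. Hence $G\ge F''/F'$ on all of $\K$, and (\ref{main}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
For large $n$ we have $R(a_n^+)>(1+\varepsilon/4)R_*$. By Proposition \ref{above} with $\varepsilon/2$ in place of $\varepsilon$, we have $d\le0$ whenever $R>(1+\varepsilon/4)R_*$. This range is closed under Minkowski averages, so $R$ is concave along every segment in it. Applied to cylinders, this shows that $\min_k\varphi_k=\varphi_1$ there. Thus the inequality is the conjectured one.

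Suppose that equality holds for some $\lambda\in(0,1)$. Then $R$ is affine along the segment $K_t$ from $K$ to $L$. If it is constant, then $K=L$ by \cite{Dub}. Otherwise, the triples $(K_{t-h},K_t,K_{t+h})$ have $\Delta_R=0$, so they are maximizers. Lemma \ref{second} shows that $K_t$ is stable for $H=R$, for which $\Gamma=0$. By Proposition \ref{rigid}, $K_t$ is a strip.

It follows that $K$ and $L$ lie in strips parallel to $K_t$, whose half-widths average to $R(K_t)$. These half-widths are at least $R(K)$ and $R(L)$, which have the same average. So $K$ and $L$ are equal to those strips. The converse is immediate.

Finally, the variation of the radius of a ball corresponds to $\kappa=0$ in (\ref{dk}). At measures slightly above $a_n^-$, the ratio $R/R_*$ is bounded away from $1$ from below, so $d>0$. Thus $R$ is a strictly convex function of $\rho$ there, which proves (2).
\end{proof}

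\end{document}
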